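# A tight lower bound for the 0-1 loss hypersurface classification problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental cell enumeration (ICE) algorithm of He and Little finds a degree-$K$ polynomial classifier with the fewest errors on $N$ points of $\mathbb R^D$. It treats the data as points of $\mathbb R^G$, where $G=\binom{D+K}{D}-1$, and takes $O(N^{G+1})$ time. The embedded data occupy only a $D$-dimensional subset of $\mathbb R^G$, and for $D=1$ this makes the problem solvable in near-linear time.

We prove that for $D\ge2$ no such saving is available to a broad class of algorithms. An algorithm may test the sign of any real-analytic function of $G+1$ data points, and may ask whether any labelled subset of the data is separable. It needs $\Omega(N^G)$ such queries, even if it is randomized and the data are in general position. The bound is unconditional and tight, so in this model ICE can be improved by a factor of $N$ and no more.

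The bound holds for every analytic feature map of rank at least two. It also shows that detecting spherical degeneracies takes $\Omega(N^{D+1})$ queries in every dimension $D\ge2$, as Erickson conjectured.

## 1 Introduction

A classifier with a curved boundary is usually trained by mapping the data to a feature space and fitting a hyperplane there. He and Little (2023) use this method to minimize the 0-1 loss exactly. For polynomials of degree $K$ in $D$ variables, the Veronese feature space has dimension $G=\binom{D+K}{D}-1$, and their ICE algorithm examines all $\binom NG$ boundaries through $G$ data points in $O(N^{G+1})$ time. Constructing the dual arrangement reduces the time to $O(N^G)$ (Edelsbrunner et al., 1986; Dobkin et al., 1996).

These algorithms ignore the shape of the embedded data. For cubic curves in the plane they work in $\mathbb R^9$, although each point has two degrees of freedom. When $D=1$ this is very wasteful: the realizable labellings are those with at most $K$ sign changes, so sorting and dynamic programming suffice.

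For hyperplanes, lower bounds are known. Erickson and Seidel (1995) showed that detecting $D+1$ points on a hyperplane takes $\Omega(N^D)$ *sidedness queries*, which ask on which side of the boundary through some data points another one lies. Erickson (1999b) admitted many further tests by applying a generic projective transformation to the hard input. Munteanu et al. (2026) transferred the sidedness bound to linear classification. They also gave conditional bounds from affine degeneracy and $k$-SUM, although the integer $k$-SUM hypothesis has since been refuted for odd $k$ (Alman and Vassilevska Williams, 2026; Chan et al., 2026).

These results do not give the exponent $G$ for hypersurfaces, because their hard inputs in $\mathbb R^G$ need not lie on the Veronese variety. The same obstacle arises already for spheres. Erickson and Seidel claimed an $\Omega(N^{D+1})$ bound for detecting $D+2$ cospherical points, but withdrew their perturbation argument in a 1997 erratum. The bound survived in the plane, and for a restricted problem that ignores degeneracies on hyperplanes. Erickson (1996) left the general case as a conjecture. We therefore ask:

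> *Is the cost of exact hypersurface classification governed by the dimension $D$ of the data, or by the dimension $G$ of the feature space?*

Our contributions are the following.

- **A tight bound for hypersurface classification.** For all fixed $D\ge2$ and $K\ge1$, the problem has query complexity $\Theta(N^G)$. For $K\ge2$ we know of no earlier bound with this exponent, even for sidedness queries.
- **A wider class of queries.** The bound allows arbitrary analytic tests on $G+1$ points and separability tests on any number of points.
- **All analytic feature maps.** The bound holds whenever the Jacobian of the feature map has rank at least two somewhere. The case $D=1$ shows that this hypothesis cannot be dropped.
- **Spherical degeneracies.** Erickson's conjecture holds in every dimension, for the wider class of queries.

The proof borrows three ideas. Erickson and Seidel introduced adversaries with many individually collapsible tuples. Erickson (1999a) selected one tuple by recentring a quadratic, and chose the scale of the input after seeing the tests. Munteanu et al. used close pairs of oppositely labelled points. The main new step is Lemma 2, which lets us place the data on $G+1$ short arcs whose additive structure is invisible to any test that misses an arc.

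Section 2 develops the lower bound, Section 3 applies it to specific classifiers, and Section 4 discusses its limits. Proofs for Section 2 are in Appendix A.

## 2 Theory

### 2.1 Problem definition

A *feature map* is a real-analytic map $\rho:\mathbb R^D\to\mathbb R^G$ whose image lies in no affine hyperplane. Its *rank* is the maximum rank of its Jacobian. Throughout, we write
$$k=G+1,\qquad \bar\rho=(\rho,1),\qquad V=\{w^T\bar\rho: w\in\mathbb R^k\}.$$
The members of $V$ are the classifiers. For a dataset $X=(x_1,\dots,x_N)$ with labels $l_m\in\{-1,1\}$, the optimal 0-1 loss is
$$E^*(X)=\min_{Q\in V}\#\{m: l_mQ(x_m)\le0\}.$$
The determinant
$$\Delta(y_1,\dots,y_k)=\det\big(\bar\rho(y_1),\dots,\bar\rho(y_k)\big)$$
is zero exactly when a nonzero classifier vanishes at all $k$ points. The dataset is in *general position* if $\Delta\neq0$ on every $k$ of its points.

**Definition 1.** *Local algorithm.* A local algorithm knows $N$ and the labels, and learns about the points through two kinds of query.

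1. A *sign test* returns the sign of $F(x_{m_1},\dots,x_{m_k})$, for distinct indices and a real-analytic function $F$ on $(\mathbb R^D)^k$. The function may ignore some arguments.
2. A *separability test* names any subset of the points and any labelling of it. It returns whether some classifier makes no error on that labelled subset.

The algorithm may be adaptive and randomized, and all other computation is free. For each $N$, its functions $F$ come from an arbitrary finite set.

The finiteness condition holds automatically if the numbers of queries and coin flips are bounded in terms of $N$. A sidedness query is the sign test $F=\Delta$. ICE needs only these queries, apart from an SVM warm start that sets its search order and first incumbent. Separability tests model the feasibility checks of branch-and-bound searches over label assignments (Nguyen and Sanner, 2013).

We study the cost of computing $E^*$. An algorithm that finds the predictions of an optimal classifier also knows $E^*$. One that finds $G$ points spanning an optimal boundary learns $E^*$ with $N$ more queries.

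### 2.2 Balanced arcs

For the rest of Section 2, $\rho$ has rank at least two, so $D\ge2$ and $k\ge3$. We first need a piece of decision boundary that determines its classifier.

**Lemma 1.** *There are $P\in V$ and a hypersurface $Z\subset\mathbb R^D$, the graph of an analytic function over a ball of $\mathbb R^{D-1}$, such that $P=0$ and $\nabla P\ne0$ on $Z$, and every classifier vanishing on $Z$ is a multiple of $P$.*

For polynomials of degree $K$, one can take $P=x_D-x_1^K$, where the subscripts denote coordinates. In general, the lemma is a local analytic form of the classical fact that a general hyperplane section of a nondegenerate variety spans the hyperplane.

**Definition 2.** *Balanced arcs.* An *arc system* $\gamma=(\gamma_1,\dots,\gamma_k)$ consists of curves
$$\gamma_i(s)=\sum_{r=0}^{k-1}a_{ir}s^r,\qquad a_{ir}\in\mathbb R^D.$$
Put $z_i=a_{i0}$, $v_i=a_{i1}$ and $\lambda_i=\nabla_i\Delta(z)\cdot v_i$, where $\nabla_i$ is the gradient in the $i$th point. The system is *balanced* if $\Delta(z)=0$ and all $\lambda_i$ have a common value $\lambda>0$.

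Moving $z_1$ along $v_1$ changes $\Delta(z)$ to first order, and rescaling $v_i$ changes only $\lambda_i$. The defining equations are therefore independent, and the balanced systems form a manifold $\mathcal M$. For $\gamma\in\mathcal M$ there is a quadratic form $q$ with
$$\Delta\big(\gamma_1(s_1),\dots,\gamma_k(s_k)\big)=\lambda\sum_i s_i+q(s)+O(|s|^3).\tag{1}$$

To first order, finding a zero of (1) is an instance of $k$-SUM. Meet-in-the-middle solves $k$-SUM with about $N^{\lceil k/2\rceil}$ tests on $k$ numbers, so we must prevent the algorithm from using this structure.

A choice of $k$ points on the arcs has *pattern* $\nu=(\nu_1,\dots,\nu_k)$ if it takes $\nu_i$ points from arc $i$. It is *transversal* if every $\nu_i=1$. On very short arcs, such a choice reveals only the *visible coefficients*
$$\pi_\nu(\gamma)=(a_{ir})_{1\le i\le k,\ 0\le r<\nu_i}\in\mathbb R^{Dk}.$$
The next lemma says that balance imposes no equation on these coefficients unless the choice is transversal.

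**Lemma 2.** Hiding lemma. *There are a nonempty open set $\mathcal M_0\subseteq\mathcal M$ and signs $\sigma_1,\dots,\sigma_k$ such that the following hold at every $\gamma\in\mathcal M_0$.*

*(a) For each non-transversal $\nu$, the map $\pi_\nu:\mathcal M\to\mathbb R^{Dk}$ is a submersion. The map $\gamma\mapsto z$ is a submersion from $\mathcal M$ to the hypersurface $\{\Delta=0\}$, which is smooth at $z$.*

*(b) The form $q$ is positive definite.*

*(c) The classifier $Q_z=\Delta(\,\cdot\,,z_2,\dots,z_k)$ satisfies $\sigma_i\nabla Q_z(z_i)\cdot v_i>0$ for all $i$.*

### 2.3 The hard datasets

Let $N\ge2k$, $n=\lfloor N/(2k)\rfloor$ and $\theta=1/(2k)$. Let $\tau$ be a most frequent coordinate sum on $\{1,\dots,n\}^k$, and put
$$J=\{1-\tau/k,\dots,n-\tau/k\},\qquad \mathcal T=\Big\{p\in J^k:\sum_i p_i=0\Big\}.$$
There are at most $kn$ possible sums, so
$$|\mathcal T|\ge n^G/k.\tag{2}$$

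Each data point is given an arc and a *position*. For each arc $i$ and each $j\in J$ there is a *pair*: one point at position $j$ with label $-\sigma_i$, and one at position $j+\theta$ with label $\sigma_i$. The remaining $N-2kn$ points lie on arc 1, at positions $\max J+\theta+1,\ \max J+\theta+2,\dots$, with label $\sigma_1$. All positions lie in $[-N,N]$.

We identify $p\in\mathcal T$ with the corresponding set of $k$ data points and call it a *critical tuple*. The positions of a transversal sum to zero exactly when it is critical. Two distinct critical tuples differ on at least two arcs.

It remains to assign coordinates. Take $\gamma\in\mathcal M_0$ and a small $\varepsilon>0$. Fix $\kappa>0$ such that $q(d)\ge2\kappa$ for every nonzero integer vector $d$. For $p\in\mathcal T$ and $\eta\in[-1,1]$, define $b_0,\dots,b_k$ by the identity of affine functions
$$q(j-p)-q(j)+\eta\kappa=\sum_{i=1}^k(b_ij_i+b_0),$$
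and set
$$\gamma_i^{p,\eta}(s)=\gamma_i(s)+\lambda^{-1}(\varepsilon b_is+\varepsilon^2b_0)\,v_i.$$
In the dataset $X^{p,\eta}$, the point with position $j$ on arc $i$ is $\gamma_i^{p,\eta}(\varepsilon j)$.

As $\varepsilon\to0$, we have $\gamma^{p,\eta}\to\gamma$ uniformly in $p$ and $\eta$. By (1), the determinant of a transversal with real positions $j\in[-N,N]^k$ is
$$\delta(j)=\varepsilon\lambda\sum_i j_i+\varepsilon^2\big(q(j-p)+\eta\kappa\big)+O(\varepsilon^3),\tag{3}$$
again uniformly.

The *base dataset* is $X^\circ=X^{p_0,1}$, for an arbitrary $p_0\in\mathcal T$. By (3), every critical tuple has positive determinant in $X^\circ$. In $X^{p,-1}$, the tuple $p$ has negative determinant and the other critical tuples have positive determinant.

**Lemma 3.** *Let $\mathcal F$ be a finite set of nonzero analytic functions on $(\mathbb R^D)^k$ that contains $\Delta$. There is $\gamma\in\mathcal M_0$ such that, for all sufficiently small $\varepsilon$ and all $p$ and $\eta$:*

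*(a) Each $F\in\mathcal F$, applied in any order to a set of $k$ data points other than $p$, has the same nonzero sign in $X^{p,\eta}$ as in $X^\circ$.*

*(b) $\Delta$ is nonzero on every non-transversal choice of $k$ points $\gamma_i^{p,\eta}(\varepsilon j)$ whose real positions $j\in[-N,N]$ are distinct on each arc.*

Fix such a $\gamma$. The datasets $X^\circ$ and $X^{p,-1}$ are then in general position, and the next two lemmas hold for all sufficiently small $\varepsilon$.

**Lemma 4.** *For each separability test, there is at most one $p\in\mathcal T$ such that its answer on some $X^{p,\eta}$ differs from its answer on $X^\circ$.*

**Lemma 5.** *We have $E^*(X^\circ)\ge k(n-1)+1$, whereas $E^*(X^{p,-1})\le k(n-1)$ for every $p\in\mathcal T$.*

### 2.4 The query complexity of exact classification

Every critical tuple could conceal a better classifier, and each query rules out at most one of them. This gives the main result.

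**Theorem 1.** Hypersurface lower bound theorem. *Let $\rho:\mathbb R^D\to\mathbb R^G$ be a feature map of rank at least two, and let $N\ge2G+2$. Suppose that a local algorithm computes $E^*$ with probability at least $2/3$ on every dataset of $N$ points in general position. Then, on some such dataset, its expected number of queries is at least*
$$\frac1{3(G+1)}\left\lfloor\frac N{2G+2}\right\rfloor^{G}.$$
*The same bound holds for deciding whether $N$ points are in general position. Neither problem can be solved using only sign tests on $G$ or fewer points.*

The proof bounds the number of queries needed to *certify* the optimum of $X^\circ$, so a good warm start does not help. The matching upper bound is essentially that of Edelsbrunner et al. (1986).

**Fact 1.** *For data in general position and $G\ge2$, $O\big(N^2\binom N{G-2}\big)$ sidedness queries determine $E^*$. The implied constant is absolute.*

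The query complexity is therefore $\Theta(N^G)$ for fixed $G$. Even when $G$ grows, it is within a factor $2^{O(G)}$ of $\binom NG$, the number of candidates that ICE enumerates.

## 3 Consequences for specific classifiers

**Polynomial hypersurfaces.** The Veronese map contains the coordinates of $x$ among its features, so it has rank $D$.

**Corollary 1.** *Fix $K\ge1$ and let $G=\binom{D+K}{D}-1$. For data in general position, exact degree-$K$ classification has local query complexity $\Theta(N^G)$ if $D\ge2$, and $O(N\log N)$ if $D=1$.*

Adding the orientation determinant of $D+1$ points to $\mathcal F$ puts the hard datasets in general position in $\mathbb R^D$ as well. They thus satisfy the hypotheses of ICE both before and after the embedding.

| Boundary | $G$ | Time of ICE | Query complexity |
|---|---|---|---|
| Degree $K$ on the line | $K$ | $O(N^{K+1})$ | $O(N\log N)$ |
| Conics in the plane | 5 | $O(N^6)$ | $\Theta(N^5)$ |
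| Cubics in the plane | 9 | $O(N^{10})$ | $\Theta(N^9)$ |
| Quadrics in $\mathbb R^6$ | 27 | $O(N^{28})$ | $\Theta(N^{27})$ |

**Spheres.** For $\rho(x)=(x,|x|^2)$ we have $G=D+1$, and $\Delta$ is the insphere determinant. We again add the orientation determinant to $\mathcal F$. It uses only $G$ points, so it can be padded to a set other than $p$. By Lemma 3(a), it is nonzero in every $X^{p,\eta}$.

**Corollary 2.** *For every $D\ge2$, a local algorithm needs $\Omega(N^{D+1})$ queries to decide whether some $D+2$ of $N$ points in $\mathbb R^D$ lie on a common sphere or hyperplane. This holds even if no $D+1$ of the points lie on a hyperplane.*

In even dimensions, Lin and Swanepoel (2021) give point sets with this many cospherical tuples, which is the ingredient that the older adversary method requires. Our argument needs no such set and covers odd dimensions too.

**Approximation.** Allowing an additive error does not change the exponent.

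**Corollary 3.** *Let $\rho$ have rank at least two, let $0<\alpha\le1/(5k)$, and put $n=\lfloor1/(5k\alpha)\rfloor$. Let $N$ be a multiple of $2kn$, and allow repeated points. Estimating $E^*$ within $\alpha N$, with probability at least $2/3$, takes at least $n^G/(3k)=\Omega(\alpha^{-G})$ queries.*

*Proof.* Take the hard datasets on $2kn$ points and repeat each point $N/(2kn)$ times. The gap in Lemma 5 becomes $N/(2kn)>2\alpha N$. Each query on the repeated data either has a fixed answer or is a query on the original data. ∎

Up to logarithmic factors, this matches the dependence on $\alpha$ in the algorithm of Matheny and Phillips (2021), applied in the feature space.

## 4 Summary, discussion and future work

For local algorithms, the cost of exact classification is set by the number of features as soon as the feature map has rank two. The low dimension of the Veronese variety gives no saving in the worst case. The result applies equally to Gaussian, trigonometric and sigmoidal features.

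Theorem 1 is a query lower bound, and it does not bound the running time of arbitrary programs. The hard datasets are chosen after the set of tests and may need high precision, so algorithms whose cost depends on the bit length of the input are not covered. Nor are sign tests on more than $G+1$ points. For points on $k$ given polynomial curves, Cardinal and Sharir (2022) use range searching to detect degenerate transversals in less than $N^{k-1}$ time when $k\ge4$. A tight bound for unrestricted algorithms would therefore seem to need different instances.

Two questions remain. Does the exponent $G$ persist when sign tests may use $G+2$ points? And which exponents occur for feature maps of rank one?

## A Proofs

We use two standard facts. The zero set of a nonzero analytic function on a connected manifold is closed and nowhere dense. Linearly independent analytic functions on an interval have a Wronskian that is not identically zero.

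### A.1 Proof of Lemma 1

Choose a point $x^0$ at which the Jacobian of $\rho$ has rank at least two. Since $1\in V$, some $P^0\in V$ vanishes at $x^0$ with nonzero gradient, say $\partial_DP^0(x^0)\ne0$.

Apply the implicit function theorem. For $P$ in a ball $\mathcal B\subset V$, $y$ in a ball $Y\subset\mathbb R^{D-1}$, and $h$ near $0$, the equation $P(x)=h$ has an analytic solution $x=\xi(P,y,h)$ whose first $D-1$ coordinates are $y$. We may assume that $\partial_DP\neq0$ and that the Jacobian of $\rho$ has rank at least two at all these points. Put
$$Z_P=\xi(P,Y,0),\qquad I_P=\{Q\in V:Q|_{Z_P}=0\},\qquad V_P=V|_{Z_P}.$$
It suffices to find $P$ with $\dim I_P=1$.

Suppose there is none. Replace $\mathcal B$ by a small ball around a point where $\dim I_P$ is least. There, $I_P$ is the kernel of an analytic matrix of constant rank, obtained by evaluating at finitely many $y$. After shrinking $\mathcal B$ again, there is an analytic family $Q_P\in I_P$ in which $Q_P$ is never a multiple of $P$.

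Consider any analytic family $Q_P\in I_P\setminus\{0\}$. Factor the largest possible power of $h$ out of $Q_P(\xi(P,y,h))$. This gives
$$Q_P(x)=P(x)^e\,U(P,x),$$
where $e\ge1$, $U$ is analytic, and $U(P,\cdot)$ is not identically zero on $Z_P$ for some $P$. Call $e$ the *order* of the family. We claim that $e=1$.

Take $R_1,\dots,R_e\in V$ and $x\in Z_P$. Replace $P$ by $P+\sum_r t_rR_r$ and apply $\partial_{t_1}\cdots\partial_{t_e}$ at $t=0$. The left side becomes the value at $x$ of a fixed member of $V$. The right side becomes $e!\,R_1(x)\cdots R_e(x)\,U(P,x)$. Hence
$$R_1\cdots R_e\,U(P,\cdot)\in V_P.\tag{4}$$

Any continuous function $f$ on $Z_P$ with $fV_P\subseteq V_P$ is constant. Indeed, all its powers lie in the finite-dimensional space $V_P$. So $f$ satisfies a polynomial equation and takes finitely many values on the connected set $Z_P$.

Taking $R_2=\dots=R_e=1$ in (4) therefore shows that $U(P,\cdot)$ is a constant $\mu(P)$ on $Z_P$. The function $\mu$ is analytic and not identically zero. If $e\ge2$, choose $P$ with $\mu(P)\ne0$. Then (4) gives $RV_P\subseteq V_P$ for all $R\in V$, so $\rho$ is constant on the hypersurface $Z_P$. Its Jacobian then has rank at most one there, a contradiction. This proves the claim.

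Our family $Q_P$ thus has order one. But then $Q_P-\mu(P)P$ is an analytic family in $I_P\setminus\{0\}$ of order at least two, contradicting the claim. ∎

### A.2 An interpolation lemma

**Lemma 6.** *Let $f$ be an analytic map from a convex open set $Y$ to $\mathbb R^k$, whose image spans a subspace $L$ of dimension $d$. There is an analytic curve $C$ from an open interval $I$ to $Y$ with the following property. For any distinct $t_i\in I$ and nonnegative integers $d_i$ with sum $d$, the vectors $(f\circ C)^{(r)}(t_i)$, $0\le r<d_i$, form a basis of $L$.*

*Proof.* Choose $d$ points of $Y$ with independent images, and approximate a polygonal path through them by a polynomial curve $C$ in $Y$. If the approximation is close enough, $g=f\circ C$ spans $L$, so its Wronskian is nonzero somewhere. Take a small interval $I$ around such a point. By continuity, $g(s_0),g'(s_1),\dots,g^{(d-1)}(s_{d-1})$ is a basis of $L$ for all $s_0,\dots,s_{d-1}\in I$.

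Suppose that a linear functional $\phi$ on $L$ annihilates the vectors in the statement. Then $\phi\circ g$ has $d$ zeros in $I$, counted with multiplicity. By Rolle's theorem, $(\phi\circ g)^{(r)}$ has a zero $s_r\in I$ for each $r<d$. So $\phi$ annihilates a basis, and $\phi=0$. ∎

### A.3 Proof of Lemma 2

All the conditions are open, so it suffices to find one balanced system that satisfies them.

**Choice of the system.** Take $P=w^T\bar\rho$ and $Z$ from Lemma 1. Then $\bar\rho(Z)$ spans $L=w^\perp$, which has dimension $k-1$. Applying Lemma 6 to a parametrization of $Z$ gives a curve $C$ in $Z$. Put $g=\bar\rho\circ C$ and $z_i=C(t_i)$, for distinct $t_1,\dots,t_k$. Then $\Delta(z)=0$, and any $k-1$ of the vectors $g(t_i)$ form a basis of $L$. Consequently
$$\Delta(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_k)=c_i(t)P(x),$$
where $c_i$ is analytic and nonzero. Cramer's rule gives
$$\sum_i c_i(t)\,g(t_i)=0,\tag{5}$$
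and up to scale this is the only linear relation among the $g(t_i)$. Moreover,
$$\lambda_i=c_i(t)\,\nabla P(z_i)\cdot v_i.\tag{6}$$
Choose each $v_i$ so that $\lambda_i=1$. The system is then balanced, whatever its higher coefficients are.

**Parts (b) and (c).** Adding $Mv_i$ to $a_{i2}$ for every $i$ adds $M\sum_i s_i^2$ to $q$. A large $M$ gives (b). Since $Q_z=c_1P$, we have $\nabla Q_z(z_i)\cdot v_i=c_1/c_i$. Letting $\sigma_i$ be the sign of this number gives (c).

**Part (a).** We write dots for first-order variations. A variation of the coefficients is tangent to $\mathcal M$ exactly when $\dot\Delta=0$ and $\dot\lambda_1=\dots=\dot\lambda_k$.

Let $\nu$ be non-transversal, and put $A=\{i:\nu_i=0\}$ and $B=\{i:\nu_i\ge2\}$. Since $\sum_i\nu_i=k$,
$$|A|\ge|B|\ge1.$$
The coefficients $z_i$ for $i\in A$, and $v_i$ for $i\notin B$, are not visible. Given any variation of the visible coefficients, we make it tangent to $\mathcal M$ by adding three variations of these invisible ones.

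*Step 1.* Move one point $z_a$, with $a\in A$, along $v_a$ so that $\dot\Delta=0$.

*Step 2.* Slide the points $z_a$, for $a\in A$, along $C$ at rates $\dot t_a$. This variation has $\dot\Delta=0$, because all the points remain on $Z$. We show that it can produce arbitrary differences among the $\dot\lambda_i$ with $i\in B$.

Let numbers $\beta_i$, $i\in B$, be given. By Lemma 6, the vectors $g(t_i)$ for $i\notin B$, together with $g'(t_a)$ for any $|B|-1$ indices $a\in A$, form a basis of $L$. We can therefore choose the rates $\dot t_a$ and numbers $u_i$ so that
$$\sum_{i\in B}\beta_ic_i\,g(t_i)+\sum_{i\notin B}u_i\,g(t_i)+\sum_{a\in A}c_a\dot t_a\,g'(t_a)=0.$$
Differentiating (5) at these rates gives
$$\sum_i\dot c_i\,g(t_i)+\sum_{a\in A}c_a\dot t_a\,g'(t_a)=0.$$
The difference of these two equations is a relation among the $g(t_i)$, and hence a multiple of (5). So there is a number $\mu$ with $\dot c_i=(\beta_i+\mu)c_i$ for all $i\in B$. For these $i$, neither $z_i$ nor $v_i$ moves in this step, and (6) gives $\dot\lambda_i=\beta_i+\mu$.

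Choose the $\beta_i$ so that, in the total variation, the $\dot\lambda_i$ with $i\in B$ are equal.

*Step 3.* For each $i\notin B$, rescale $v_i$ to give $\dot\lambda_i$ this common value. Rescaling $v_i$ affects neither $\Delta(z)$ nor any other $\lambda_{i'}$.

Hence $\pi_\nu$ is a submersion. Finally, any variation of $z$ with $\dot\Delta=0$ becomes tangent to $\mathcal M$ after rescaling the $v_i$. This proves the second assertion of (a). ∎

### A.4 Proof of Lemma 3

Submersions are open maps, so under them the preimage of a closed nowhere dense set is closed and nowhere dense. We exclude finitely many such subsets of $\mathcal M_0$, and take for $\gamma$ any system that remains.

**Non-transversal tests.** Fix $F\in\mathcal F$ and an ordered choice of data points with non-transversal pattern $\nu$. Let their positions on arc $i$ be $j_{i1},\dots,j_{i\nu_i}$. For $u=(u_{ir})_{r<\nu_i}\in\mathbb R^{Dk}$, put
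$$f_i^u(s)=\sum_{r<\nu_i}u_{ir}s^r,\qquad \Psi(u,\varepsilon)=F\Big(\big(f_i^u(\varepsilon j_{im})\big)_{i,m}\Big),$$
with the arguments of $F$ in the chosen order.

For $\varepsilon\ne0$, polynomial interpolation shows that the map from $u$ to these $k$ points is a bijection. So $\Psi$ is a nonzero analytic function. We can write $\Psi=\varepsilon^eH(u,\varepsilon)$, with $H$ analytic and $H(\cdot,0)\not\equiv0$. Using Lemma 2(a), exclude the systems with $H(\pi_\nu(\gamma),0)=0$.

Given any arc system $\gamma'$, choose $u$ so that $f_i^u$ is the remainder of $\gamma_i'$ modulo $\prod_m(s-\varepsilon j_{im})$. Then $f_i^u$ and $\gamma_i'$ agree at the nodes $\varepsilon j_{im}$. The vector $u$ depends polynomially on $(\gamma',\varepsilon)$, and equals $\pi_\nu(\gamma')$ at $\varepsilon=0$. Therefore
$$\varepsilon^{-e}F\Big(\big(\gamma_i'(\varepsilon j_{im})\big)_{i,m}\Big)\longrightarrow H(\pi_\nu(\gamma),0)\ne0\qquad\text{as }(\gamma',\varepsilon)\to(\gamma,0^+).$$
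For small $\varepsilon$, the test thus has the same nonzero sign in all the datasets $X^{p,\eta}$.

**Transversal tests.** Shrink $\mathcal M_0$ so that its points $z$ lie in a single coordinate box in which $\Delta$ is one of the coordinates. Fix $F\in\mathcal F$ and an order of its arguments. In the box, $F=\Delta^e\tilde F$ for some $e\ge0$, with $\tilde F$ analytic and not identically zero on $\{\Delta=0\}$. Using Lemma 2(a), exclude the systems with $\tilde F(z)=0$.

Near $z$, the sign of $F$ is now determined by the sign of $\Delta$, and is nonzero whenever $\Delta$ is. It therefore suffices to treat $F=\Delta$.

If a transversal $j$ is not critical, then $\sum_i j_i\ne0$, and (3) has the sign of this sum in every dataset. If $j\in\mathcal T\setminus\{p\}$, then $q(j-p)+\eta\kappa\ge\kappa$. So $\delta(j)>0$ in $X^{p,\eta}$, as it is in $X^\circ$. This proves (a).

**Part (b).** For a non-transversal $\nu$, let $W_\nu$ be the determinant of the $k$ vectors $(\bar\rho\circ\gamma_i)^{(r)}(0)/r!$, with $r<\nu_i$. It is an analytic function of $\pi_\nu(\gamma)$. To see that it is not identically zero, apply Lemma 6 to $\bar\rho$ on $\mathbb R^D$, and let the $\gamma_i$ be Taylor polynomials of the resulting curve at distinct parameters. Exclude the systems in $\mathcal M_0$ with $W_\nu=0$.

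Now take points $\gamma_i'(s_{im})$ with pattern $\nu$, and pass to divided differences on each arc. This expresses $\Delta$ as
$$\pm\prod_i\prod_{m<m'}(s_{im'}-s_{im})$$
times a determinant that tends to $W_\nu\ne0$ as $\gamma'\to\gamma$ and all $s_{im}\to0$. This proves (b). ∎

### A.5 Proof of Lemma 4

Any $G$ data points extend to a set of $k$ points other than $p$. By Lemma 3(a), their feature vectors are independent in $X^{p,\eta}$. So a test on at most $G$ points always answers yes. Consider a test on a set $S$ of at least $k$ points, with labels $l'_m$.

*Suppose the answer on $X^\circ$ is no.* By Gordan's theorem, $0$ is a convex combination of the vectors $l'_m\bar\rho(x_m)$, $m\in S$. By Carathéodory's theorem and general position, we may take exactly $k+1$ of them, with positive coefficients. By Cramer's rule, the existence of such a relation depends only on the signs of $\Delta$ on the $k$-subsets of these points. The answer therefore remains no in $X^{p,\eta}$ unless the $k+1$ points contain $p$. They contain at most one critical tuple, because two distinct critical tuples together have at least $k+2$ points.

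*Suppose the answer on $X^\circ$ is yes.* The cone
$$\{Q\in V:l'_mQ(x_m)\ge0\text{ for all }m\in S\}$$
is pointed and nonzero, so it has an extreme ray. By general position, this ray vanishes on a set $T$ of exactly $G$ points of $S$. Thus one of the classifiers $\pm\Delta(T,\cdot)$ is strictly correct on $S\setminus T$.

Unless $T\subset p$, the corresponding classifier in $X^{p,\eta}$ is also strictly correct on $S\setminus T$. The feature vectors of $T$ are independent, so a small perturbation makes it correct on $T$ as well. At most one critical tuple contains $T$. ∎

### A.6 Proof of Lemma 5

For small $\varepsilon$, the function $\delta$ is increasing in each position on $[-N,N]^k$, because its partial derivatives are $\varepsilon(\lambda+o(1))$.

**The base dataset.** Suppose that $Q$ makes at most $k(n-1)$ errors on $X^\circ$. There are $kn$ pairs, so $Q$ is correct on both points of at least $k$ of them. Choose $k$ such pairs. Each has opposite labels, so $Q$ has a zero on the arc strictly between its two points.

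Since $Q\neq0$, the determinant of these $k$ zeros vanishes. By Lemma 3(b), they form a transversal. Write their positions as $j_i+\vartheta_i$, with $j_i\in J$ and $0<\vartheta_i<\theta$. Monotonicity gives
$$\delta(j)<0<\delta(j+\theta\mathbf 1).$$

The sum $\sum_i j_i$ is an integer. If it is nonnegative, then (3) gives $\delta(j)>0$ in $X^\circ$. If it is at most $-1$, then $\sum_i(j_i+\theta)\le-1/2$, and (3) gives $\delta(j+\theta\mathbf 1)<0$. Both cases are contradictions.

**The dataset $X^{p,-1}$.** Here (3) gives $\delta(p)<0<\delta(p+\theta\mathbf 1)$. So $\delta(p+\vartheta\mathbf 1)=0$ for some $\vartheta\in(0,\theta)$. Let $y_1,\dots,y_k$ be the points at these positions. The classifier $Q_y=\Delta(\cdot,y_2,\dots,y_k)$ vanishes at all of them.

As $\varepsilon\to0$, we have $Q_y\to Q_z$. By Lemma 2(c), $\sigma_iQ_y$ is therefore strictly increasing along arc $i$ over all positions in $[-N,N]$. Hence $Q_y$ predicts $-\sigma_i$ at positions up to $p_i$, and $\sigma_i$ from position $p_i+\theta$ onwards.

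It is correct on the pair at $p_i$, errs once on each of the other $n-1$ pairs of arc $i$, and is correct on the extra points. Its loss is $k(n-1)$. ∎

### A.7 Proof of Theorem 1

Let $\mathcal F$ consist of $\Delta$ and the nonzero functions that the algorithm uses on inputs of size $N$. Construct the datasets for this $\mathcal F$. Say that a query *detects* $p$ if its answer on some $X^{p,\eta}$ differs from its answer on $X^\circ$. By Lemmas 3 and 4, each query detects at most one $p$.

Run the algorithm on $X^\circ$ and on $X^{p,-1}$ with the same random choices. Both datasets are in general position and have the same labels. By Lemma 5, their optimal losses differ. With probability at least $1/3$ both runs are correct, and then the run on $X^\circ$ must contain a query that detects $p$. Summing over $p$, the expected number of queries on $X^\circ$ is at least $|\mathcal T|/3$. By (2), this is at least $n^G/(3k)$.

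For testing general position, note that $\delta(p)$ is positive in $X^{p,1}$ and negative in $X^{p,-1}$. It vanishes for some intermediate $\eta$. The same argument applies with this degenerate $X^{p,\eta}$ in place of $X^{p,-1}$.

Finally, a sign test on at most $G$ points can be padded with unused arguments to a set of $k$ points other than $p$. By Lemma 3(a) it does not detect $p$, so no number of such tests solves either problem. ∎

### A.8 Proof of Fact 1

Fix a set $T$ of $G-2$ data points, and project $\mathbb R^k$ to $\mathbb R^3$ along their feature vectors. The remaining vectors are the normals of a simple arrangement of great circles. A sidedness query containing $T$ tells on which side of a circle a given vertex lies.

Insert the circles one at a time. Find an edge crossed by the new circle by testing all vertices on one old circle. Then follow the new circle from cell to cell, testing the vertices of each cell that it enters. By the planar zone theorem (Edelsbrunner et al., 1986), these cells have $O(N)$ vertices in total.

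Thus $O(N^2)$ queries determine the arrangement, and with it the sign of every determinant containing $T$. Repeating this for all $T$ determines every sign of $\Delta$ on the data.

As in the proof of Lemma 4, a labelling of the data is realizable exactly when it agrees, outside some set $T'$ of $G$ points, with the signs of one of $\pm\Delta(T',\cdot)$. This is the principle behind Theorem 3 of He and Little (2023). The signs of $\Delta$ therefore determine $E^*$. ∎
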